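# Variational Inequalities for Bregman Inverse Strongly Monotone Mappings: Rigidity and Universality

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask which variational inequalities are governed by Bregman inverse strongly monotone (BISM) mappings. Fix a real-valued, Fréchet differentiable and totally convex Legendre function on a reflexive Banach space which is not isomorphic to a Hilbert space. We prove that, on suitable flats and in rescaled gradient coordinates, BISM mappings approximate every continuous vector field on a finite-dimensional ball. Under an additional smoothness condition, valid for powers of the norm in $\ell^p$ and $L^p$, every Lipschitz variational inequality on a compact convex subset of $\mathbb R^d$ has an exact affine copy governed by a BISM mapping. We also show that in any reflexive space of dimension at least two, such a function makes all BISM mappings monotone only if it is quadratic.

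2020 *Mathematics Subject Classification.* 46C15, 47H05, 47J20, 47J25, 49J40.

*Key words and phrases.* Bregman inverse strongly monotone mapping, Bregman projection, characterization of Hilbert space, Legendre function, totally convex function, variational inequality.

## 1. Introduction

Let $K$ be a nonempty, closed and convex subset of a real reflexive Banach space $X$, and let $A:X\to X^*$. We write $VI(K,A)$ for the set of all $x\in K$ such that

$$\langle Ax,z-x\rangle\ge 0\quad\forall z\in K. \tag{1.1}$$

For a firmly nonexpansive mapping in a Hilbert space this problem is well understood. The solution set is convex. If it is nonempty, the hybrid projection method converges strongly [12], and Halpern's iteration has residuals of order $1/n$ [7]. Butnariu and Kassay [6] introduced a Banach space counterpart of these mappings. Given a Legendre function $f$, put $A^f:=\nabla f^*\circ(\nabla f-A)$. The mapping $A$ is *Bregman inverse strongly monotone* (BISM) if

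$$\langle Ax-Ay,A^fx-A^fy\rangle\ge0\quad\forall x,y\in X. \tag{1.2}$$

Kassay, Reich and Sabach [11] solved systems of variational inequalities for such mappings. For one inequality and without errors, their second algorithm is

$$\begin{cases}
x_0\in K,\qquad y_n=\operatorname{proj}^f_K(A^fx_n),\\
C_n=\{z\in K: D_f(z,y_n)\le D_f(z,x_n)\},\\
Q_n=\{z\in K:\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0\},\\
x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0).
\end{cases}\tag{1.3}$$

Their theorems on BISM mappings assume that $A$ has a zero in $K$. In that case $VI(K,A)$ consists of these zeroes [11, Proposition 13], and (1.1) becomes a problem of the kind treated in [6, 13]. We ask what (1.2) says about the remaining problems, in which the constraint is active. *Which variational inequalities can be governed by a BISM mapping?*

Suppose that $X$ is not isomorphic to a Hilbert space, and that $f:X\to\mathbb R$ is any Fréchet differentiable and totally convex Legendre function. Our answer has two parts.

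- On suitable flats and in rescaled gradient coordinates, BISM mappings approximate all continuous vector fields on finite-dimensional balls (Theorem 2). Consequently, every nonempty compact polyhedron is homeomorphic to a retract of some $VI(K,A)$. Since this holds for every such $f$, it gives an isomorphic characterization of Hilbert spaces (Corollary 1).
- Under a mild second order condition on $f$, every Lipschitz variational inequality on a compact convex subset of $\mathbb R^d$ is reproduced exactly (Theorem 3). Then every nonempty compact subset of $\mathbb R^d$ is affinely equivalent to a solution set, and Algorithm (1.3) can break down although the solution is unique. Moreover, no deterministic method which evaluates $A$ only on $K$ has an algebraic rate with an exponent independent of $K$ (Corollaries 2–4).

The simplest case of the construction settles two questions in [11]. Problem 1 there asks whether BISM mappings must be monotone. The question preceding Example 3 asks whether $VI(K,A)\ne\emptyset$ suffices for the convergence theorem for (1.3). In dimension at least two, both answers are negative for every nonquadratic $f$ of the above kind (Theorem 1).

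We know of no earlier answer to these questions. The Bregman forward-backward method of Bùi and Combettes [4] handles active constraints, but it assumes monotonicity and a condition different from (1.2). Bolte and Pauwels [2] obtain divergence of mirror descent from a specially constructed Legendre function, whereas our function is given. Theorem 3 is similar in spirit to Smale's embedding of arbitrary dynamics in competitive systems [17]. Detecting Hilbert structure through second derivatives on finite-dimensional subspaces is a known idea; see Borchard and Wachsmuth [3] for strongly convex functions with Lipschitz gradients. We assume neither property, and work instead with Minty's parametrization of the graph of the gradient, as Alberti and Ambrosio do in [1].

Section 2 collects the tools. Section 3 contains the basic construction and the characterization of quadratic functions. In Section 4 we find the pairs of flats on which universality rests, and in Section 5 we prove the universality theorems. Section 6 treats particular spaces.

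## 2. Preliminaries

This section has three parts, which concern functions, monotone mappings and Lipschitz maps.

**2.1. Facts about functions.** Throughout, $f:X\to\mathbb R$ is *admissible*, meaning Legendre, Fréchet differentiable and totally convex. Here the Bregman distance is
$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,$$
and total convexity means that
$$v_f(x,t):=\inf\{D_f(y,x):\|y-x\|=t\}>0\quad\forall x\in X,\ t>0.$$
The functions in the convergence theorems of [11] are admissible. An admissible function is cofinite [11, Proposition 3], and $\nabla f:X\to X^*$ is a norm-to-norm continuous bijection with inverse $\nabla f^*$.

The Bregman projection $\hat x=\operatorname{proj}^f_K(x)$ minimizes $D_f(\cdot,x)$ over $K$. By [11, Proposition 6], it is characterized among the points of $K$ by either of the inequalities

$$\langle\nabla f(x)-\nabla f(\hat x),z-\hat x\rangle\le0,\qquad D_f(z,\hat x)+D_f(\hat x,x)\le D_f(z,x)\qquad\forall z\in K. \tag{2.1}$$

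Let $Y$ be a finite-dimensional subspace of $X$. We equip it with an auxiliary inner product $u\cdot v$, with norm $|\cdot|$, and use this to identify $Y^*$ with $Y$. The symbol $\|\cdot\|$ always denotes the original norm. The function $g:=f|_Y$ is strictly convex and of class $C^1$. It is supercoercive because $g^*$ is finite.

Let $E$ be a subspace of $Y$. Denote by $\pi=\pi_E$ and $\pi^\perp=\pi_E^\perp$ the orthogonal projections onto $E$ and $E^\perp\subset Y$. For $\zeta\in E$ and $v\in E^\perp$, the function $x\mapsto g(x)-\zeta\cdot x$ has a unique minimizer $\Phi(\zeta,v)$ on $v+E$. Hence

$$\chi(x):=\pi\nabla g(x)+\pi^\perp x$$

is a continuous bijection of $Y$, and therefore a homeomorphism, with $\Phi(\zeta,v)=\chi^{-1}(\zeta+v)$. Define $\sigma(\zeta,v)\in E^\perp$ by

$$\nabla g(\Phi(\zeta,v))=\zeta+\sigma(\zeta,v). \tag{2.2}$$

By the envelope theorem, the minimal value $\psi(\zeta,v)$ is of class $C^1$, and

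$$\nabla_\zeta\psi=-\pi\Phi,\qquad\nabla_v\psi=\sigma. \tag{2.3}$$

On a flat $L=v_0+E$ we use the *gradient coordinate* $m(x):=\pi\nabla g(x)$. It is a strictly monotone homeomorphism of $L$ onto $E$. We write $A_Ex$ for the vector of $E$ which represents the restriction of $Ax$ to $E$. If $K\subset L$, then $VI(K,A)$ depends only on $A_E$. Moreover, (2.1) gives

$$m\big(\operatorname{proj}^f_L(A^fx)\big)=m(x)-A_Ex,\qquad x\in L. \tag{2.4}$$

Finally, the *displacement map* of the parallel flats $L=v_0+E$ and $L'=v_1+E$ is

$$\gamma:E\to E^\perp,\qquad\gamma(\zeta):=\sigma(\zeta,v_0)-\sigma(\zeta,v_1).$$

In other words, $\gamma(m(x))=\nabla g(x)-\nabla g(\operatorname{proj}^f_{L'}x)$ for $x\in L$.

**2.2. Facts about monotone mappings.** All our examples belong to the class $\mathcal B_f$ of continuous BISM mappings $A:X\to X^*$ which have a zero and for which $A^f(X)$ is a bounded subset of a finite-dimensional subspace. The next proposition rests on an observation of [6]: if $T$ is the Bregman resolvent of a monotone mapping, then $\nabla f-\nabla f\circ T$ is BISM.

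PROPOSITION 1. *Let $\mathcal M\subset Y\times Y$ be a nonempty, bounded and monotone set. There is $A\in\mathcal B_f$ with the following property. If $x\in Y$, $(y,b)\in\mathcal M$ and $\nabla g(x)=\nabla g(y)+b$, then $A^fx=y$, and hence $Ax=\nabla f(x)-\nabla f(y)$ and $(Ax)|_Y=b$.*

PROOF. Extend $\mathcal M$ to a maximal monotone mapping on $Y$, and add the normal cone of a closed ball whose interior contains all first components of $\mathcal M$. Call the sum $B$. Its graph contains $\mathcal M$. Both $B$ and $\nabla g+B$ are maximal monotone with bounded domain, so both are surjective (see [16, Chapter 12]).

The inverse of $\nabla g+B$ is single-valued by strict monotonicity. It is continuous because its graph is closed and its range is bounded. Put
$$Tx:=(\nabla g+B)^{-1}\big(\nabla f(x)|_Y\big),\qquad A:=\nabla f-\nabla f\circ T.$$
Then $A$ is continuous, $A^f=T$, and $(Ax)|_Y\in B(Tx)$. As $T$ takes its values in $Y$, (1.2) follows from the monotonicity of $B$. A zero of $B$ is a fixed point of $T$, and thus a zero of $A$. The stated property follows from the definition of $T$. $\square$

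**2.3. Facts about Lipschitz maps.** We use the area and coarea formulas in the following form.

PROPOSITION 2 (cf. [8, Section 3.2]). *Let $\Xi:Y\to E$ and $J:Y\to Y$ be Lipschitz, where $k:=\dim Y-\dim E>0$.*

(i) *If $\mathcal N_0\subset E$ is null, then the points of $\Xi^{-1}(\mathcal N_0)$ at which $\Xi$ has a surjective derivative form a null set.*

(ii) *Let $\mathcal N\subset Y$ be null. Then almost every $\zeta\in E$ has the following property. Whenever $\Lambda:Y\to\mathbb R^k$ is linear and $\Lambda J(\Xi^{-1}(\zeta))$ has positive measure, there is $z\in\Xi^{-1}(\zeta)\setminus\mathcal N$ such that $\Xi'(z)$ and $J'(z)$ exist, $\Xi'(z)$ is surjective, and $\Lambda J'(z)$ is injective on $\ker\Xi'(z)$.*

PROOF. Part (i) is immediate from the coarea formula. For almost every $\zeta$, the set $\Xi^{-1}(\zeta)$ is countably $\mathcal H^k$-rectifiable. By the coarea formula, we may also assume that $\mathcal H^k$-almost all of its points lie outside $\mathcal N$, are points of differentiability of both maps, and have surjective $\Xi'$. Its approximate tangent space is then $\ker\Xi'$ almost everywhere. Part (ii) follows from the area formula for $\Lambda J$ on this set. $\square$

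## 3. Characterizing Quadratic Functions

We first show that any smooth function of a displacement map can be approximated by the rescaled tangential part of a BISM mapping. The notation is that of Subsection 2.1.

LEMMA 1. *Let $K\subset L$ be nonempty and compact, and let $G:E^\perp\to E$ be of class $C^2$. For all small $\varepsilon>0$ there are $A\in\mathcal B_f$ and $w_\varepsilon:K\to E^\perp$ such that*
$$A_Ex=\varepsilon G(w_\varepsilon(x)),\qquad x\in K,$$
*and $w_\varepsilon\to\gamma\circ m$ uniformly on $K$ as $\varepsilon\to0$.*

PROOF. The map $\Psi_0(u,w):=\nabla g(u+v_1)+w$ is a homeomorphism of $E\times E^\perp$ onto $Y$. By (2.2), the second component of $\Psi_0^{-1}(\nabla g(x))$ is $\gamma(m(x))$ for $x\in L$. Let $N$ be the closed $1$-neighborhood of $\nabla g(K)$, and let $U$ be a product of two closed balls which contains $\Psi_0^{-1}(N)$.

For large $c$, the function $h(u,w):=G(w)\cdot u-c|w|^2$ is linear in $u$ and concave in $w$ on $U$. Therefore $(\nabla_uh,-\nabla_wh)$ is monotone on $U$ [15]. For $(u,w)\in U$, put
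$$y_\varepsilon:=u+v_1-\varepsilon\nabla_wh(u,w),\qquad b_\varepsilon:=\varepsilon G(w)+w.$$
If $\Delta$ denotes the increment between two points of $U$, then
$$\Delta b_\varepsilon\cdot\Delta y_\varepsilon=\varepsilon\,(\Delta\nabla_uh\cdot\Delta u-\Delta\nabla_wh\cdot\Delta w)\ge0.$$
So the pairs $(y_\varepsilon,b_\varepsilon)$ form a bounded monotone set. Let $A$ be the mapping which Proposition 1 assigns to it.

Put $\Psi_\varepsilon:=\nabla g(y_\varepsilon)+b_\varepsilon$. Then $\kappa_\varepsilon:=\sup_U|\Psi_\varepsilon-\Psi_0|\to0$. If $\kappa_\varepsilon\le1$ and $x\in K$, the map
$$\omega\mapsto\nabla g(x)+\omega-\Psi_\varepsilon(\Psi_0^{-1}\omega)$$
sends the closed ball of radius $\kappa_\varepsilon$ about $\nabla g(x)$ into itself. By Brouwer's theorem it has a fixed point $\omega$. The pair $(u,w):=\Psi_0^{-1}\omega$ satisfies $\nabla g(y_\varepsilon)+b_\varepsilon=\nabla g(x)$. Hence $A_Ex=\pi b_\varepsilon=\varepsilon G(w)$, and we set $w_\varepsilon(x):=w$. The uniform convergence follows from the uniform continuity of $\Psi_0^{-1}$ on $N$. $\square$

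We call $f$ *quadratic* if it is the sum of a continuous affine function and half the square of an equivalent Hilbert norm.

LEMMA 2. *Let $\dim X\ge2$. If all displacement maps with $\dim Y=2$ and $\dim E=1$ are constant, then $f$ is quadratic.*

PROOF. Fix such $Y$ and $E$. By assumption, $\sigma(\zeta,v)-\sigma(\zeta',v)$ does not depend on $v$. By (2.3), the function $\psi(\zeta,\cdot)-\psi(\zeta',\cdot)$ is affine. Taking limits of difference quotients in $\zeta$, we find that $\pi\Phi(\zeta,\cdot)$ is affine. Thus $(\nabla g)^{-1}$ maps the line $\zeta+E^\perp$ onto a line.

Every line in $Y$ has this form for some $E$. By the fundamental theorem of affine geometry, $\nabla g$ is affine. Hence $q:=D_f(\cdot,0)$ is a positive definite quadratic form on each two-dimensional subspace, and $\sqrt{2q}$ is a norm which obeys the parallelogram law. It is equivalent to $\|\cdot\|$ because $q$ is continuous and $v_f(0,1)>0$. $\square$

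THEOREM 1. *Let $\dim X\ge2$ and let $f$ be admissible. The following statements are equivalent, where $A:X\to X^*$ ranges over the BISM mappings and $K$ over the nonempty, closed and convex sets.*

(i) *The function $f$ is quadratic.*

(ii) *Every $A$ is monotone.*

(iii) *Every nonempty set $VI(K,A)$ is connected.*

(iv) *Whenever $VI(K,A)\neq\emptyset$ and $x_0\in K$, Algorithm (1.3) is well defined and converges to a minimizer of $D_f(\cdot,x_0)$ over $VI(K,A)$.*

*If (i) fails, then (ii)–(iv) fail for a single $A\in\mathcal B_f$ and a segment $K$.*

PROOF. Assume (i), and use the corresponding Hilbert structure. Then $A^f=I-A$, and (1.2) says that $A$ is firmly nonexpansive. So $A$ is monotone, and $VI(K,A)$ is convex, being the fixed point set of the nonexpansive operator $\operatorname{proj}^f_K\circ(I-A)$. Statement (iv) is the theorem of Nakajo and Takahashi [12] for this operator.

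Suppose that (i) fails. Lemma 2 gives two parallel lines whose displacement map is not constant. Identify $E$ with $\mathbb R$, order $L$ accordingly, and choose $\zeta_1<\zeta_2$ with $\gamma(\zeta_1)\ne\gamma(\zeta_2)$. Let $G$ be affine with $G(\gamma(\zeta_1))=1$ and $G(\gamma(\zeta_2))=-1$. By Lemma 1 there is $A\in\mathcal B_f$ such that $A_E$ is positive at $m^{-1}(\zeta_1)$ and negative at $b:=m^{-1}(\zeta_2)$. Since $m$ is increasing, $A$ is not monotone.

Let $a$ be the last zero of $A_E$ before $b$, and put $K:=[a,b]$. Then $A_E<0$ on $(a,b]$, so $VI(K,A)=\{a,b\}$ and (iii) fails.

Choose $x_0\in(a,b)$ with $D_f(a,x_0)<D_f(b,x_0)$. The derivative of $D_f(\cdot,A^fx_0)$ along $L$ at $x_0$ is $A_Ex_0<0$, so $y_0>x_0$. The interval $C_0$ contains $y_0$ but not $x_0$, whence $x_1>x_0$. By induction, $Q_n=[x_n,b]$ and $x_n\ge x_1$ for $n\ge1$. The sequence therefore cannot converge to $a$, and (iv) fails. $\square$

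REMARK 1. Let $f$ satisfy the hypotheses of [11, Theorem 3], and let $A\in\mathcal B_f$. Then $A$ is bounded on bounded sets, and $A^f$ is Bregman strongly nonexpansive by [11, Propositions 10 and 11, and Remark 4]. The mapping $A$ is also pseudomonotone in the sense of Brezis. Indeed, let $x_n\rightharpoonup x$ and $\limsup\langle Ax_n,x_n-x\rangle\le0$. Since $\nabla f\circ A^f$ has relatively compact range,
$$\limsup D_f(x_n,x)\le\limsup\langle\nabla f(x_n)-\nabla f(x),x_n-x\rangle\le0.$$
Total convexity gives $x_n\to x$, and then $Ax_n\to Ax$.

Theorem 1 thus shows that [11, Theorem 3] needs an additional hypothesis. Its proof applies a composition rule to $\operatorname{proj}_K^f\circ A^f$, and this rule requires a common fixed point, that is, a zero of $A$ in $K$. Theorems 1 and 2 of [11] assume such a zero and are not affected.

## 4. Finding Nondegenerate Pairs of Flats

In view of Lemma 1, we now look for displacement maps with an injective derivative on flats of arbitrary dimension. The level sets of $\pi\nabla g$ are the fibres of the Bregman projection onto $E$, and we shall find a fibre with two transversal tangent spaces. If $Y$ is far from Euclidean, one tangent space can be made to contain a subspace $W$ very close to $E$. Total convexity then forces the same fibre to cross $W$ transversally somewhere else.

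Put $J:=(I+\nabla g)^{-1}$. This is a firmly nonexpansive homeomorphism of $Y$ and the gradient of a convex function, and $\nabla g(Jz)=z-Jz$. Wherever $P=J'(z)$ exists, it is symmetric and $0\le P\le I$. For any such operator $P$ and any subspace $E$, define
$$M(P,E):=\pi_E(I-P)+\pi_E^\perp P,\qquad\mathcal T(P,E):=P\big[((I-P)E)^\perp\big].$$
Note that $M(J'(z),E)$ is the derivative of $\chi\circ J$ at $z$, and that $((I-P)E)^\perp=\ker\pi_E(I-P)$.

We call $(P,E)$ *regular* if $M(P,E)$ is invertible. We call it *$\tau$-steep* if there is a linear map $S:E\to\mathcal T(P,E)$ with $\|Se-e\|<\tau\|e\|$ for all nonzero $e\in E$. Let $\mathcal G_d$ denote the Grassmannian of $d$-dimensional subspaces of $Y$.

LEMMA 3. *Let $d\ge1$ and $\tau>0$. Suppose that every subspace of $(Y,\|\cdot\|)$ of codimension at most $5d$ has Banach–Mazur distance greater than $1+2^{d+1}/\tau$ from Euclidean space. If $(P,E_0)$ is regular for some $E_0\in\mathcal G_d$, then $(P,E)$ is regular and $\tau$-steep for all $E$ in some nonempty open subset of $\mathcal G_d$.*

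PROOF. The function $E\mapsto\det M(P,E)$ is real analytic on the connected manifold $\mathcal G_d$ and is nonzero at $E_0$. So regularity holds on a dense open set, and it suffices to find a nonempty open set on which $(P,E)$ is $\tau$-steep.

If $\ker(I-P)$ contains some $E_1\in\mathcal G_d$, then $E_1\subset\mathcal T(P,E)$ for every $E$. Thus $(P,E)$ is $\tau$-steep for all $E$ near $E_1$.

Assume now that $\dim\ker(I-P)<d$. We also have $\dim\ker P\le d$, because $M(P,E_0)$ agrees with $\pi_{E_0}$ on $\ker P$. The orthogonal complement $U$ of the sum of these two kernels is $P$-invariant and has codimension less than $2d$. On it,
$$H(u,u'):=(P^{-1}-I)u\cdot u'$$
is an inner product.

Let $Z\subset U$ have codimension at most $5d$ in $Y$. By assumption there are $a,b\in Z$ with $H(a,a)=H(b,b)=1$ and $\|b\|>(1+2^{d+1}/\tau)\|a\|$. The vectors $e:=(a+b)/2$ and $w:=(b-a)/2$ satisfy

$$H(e,w)=0,\qquad\|e-w\|<2^{-d}\tau\|e\|. \tag{4.1}$$

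For $i=1,\dots,d$, choose inductively a pair $e_i,w_i$ which satisfies (4.1), has $\|e_i\|=1$, and lies in
$$Z_i:=\{u\in U:H(u,e_j)=H(u,w_j)=\ell_j(u)=0\text{ for all }j<i\},$$
and then a functional $\ell_i$ of norm one with $\ell_i(e_i)=1$. This is possible because $Z_i$ has codimension at most $5d$.

If $e=\sum a_ie_i$, then applying $\ell_i$ gives $|a_i|\le\|e\|+\sum_{j<i}|a_j|$. Hence $\sum|a_i|\le(2^d-1)\|e\|$. So the $e_i$ span some $E_1\in\mathcal G_d$, and the linear map defined by $Se_i:=w_i$ satisfies $\|Se-e\|\le(1-2^{-d})\tau\|e\|$.

We have $H(w_j,e_i)=0$ for all $i$ and $j$. This says that $h_j:=(P|_U)^{-1}w_j$ belongs to $((I-P)E_1)^\perp$. Since $I-P$ is injective on $E_1$, the space $((I-P)E)^\perp$ depends continuously on $E$ near $E_1$. For such $E$, choose a basis $e_i'$ near $e_i$ and vectors $h_i'\in((I-P)E)^\perp$ near $h_i$. The map $e_i'\mapsto Ph_i'$ shows that $(P,E)$ is $\tau$-steep. $\square$

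LEMMA 4. *Suppose that $X$ is not isomorphic to a Hilbert space. Let $X_0$ be a dense linear subspace of $X$, and let $d\ge1$. There is a finite-dimensional subspace $Y\subset X_0$ with the following property. For each finite, possibly empty, union $\Pi$ of hyperplanes of $Y$, there are $E\in\mathcal G_d$, $\zeta_0\in E$ and $v_0,v_1\in E^\perp$ such that*

(i) *$\Phi(\zeta_0,v_i)\notin\Pi$, and $\Phi$ and $\sigma$ are differentiable at $(\zeta_0,v_i)$, for $i=0,1$;*

(ii) *$\gamma'(\zeta_0)$ is injective.*

PROOF. *Step 1: the choice of $Y$.* Choose $\rho>0$ such that $\|\nabla f(w)-\nabla f(0)\|_*\le1$ for $\|w\|\le\rho$. Put $c:=v_f(0,\rho)$ and $\tau:=\min\{1/2,c/(4\rho)\}$. If $\|w\|=\rho$ and $\|e-w\|\le2\tau\rho$, then
$$\langle\nabla f(w)-\nabla f(0),e\rangle\ge D_f(w,0)-2\tau\rho\ge c/2.$$

The finite-dimensional subspaces of $X$ have unbounded Banach–Mazur distance from Euclidean spaces [10]. By perturbation, the same is true in $X_0$. Passing to a subspace of codimension at most $5d$ reduces this distance by at most a factor depending only on $d$. Hence some $Y\subset X_0$ satisfies the hypothesis of Lemma 3.

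By compactness, there is an open neighborhood $O$ of $0$ in $Y$ such that

$$(\nabla g(y+w)-\nabla g(y'))\cdot e>0 \tag{4.2}$$

for all $y,y'\in O$ and all $w,e\in Y$ with $\|w\|=\rho$ and $\|e-w\|\le2\tau\rho$.

The closed set $\mathcal N:=J^{-1}(\Pi)$ is null. To see this, suppose that $Jz$ and $Jz'$ lie in a hyperplane to which $z-z'$ is normal. Then $|Jz-Jz'|^2\le(z-z')\cdot(Jz-Jz')=0$, so $z=z'$. Now apply Fubini's theorem.

*Step 2: the first point.* Fix $E_0\in\mathcal G_d$. The corresponding map $\chi\circ J$ is a Lipschitz homeomorphism. By the area formula, $(J'(z),E_0)$ is regular for all $z$ in a subset of $J^{-1}(O)$ of positive measure. Apply Lemma 3 at each of these points, using a fixed countable dense subset of $\mathcal G_d$. We obtain one $E\in\mathcal G_d$ for which
$$\mathcal Z:=\{z\in J^{-1}(O)\setminus\mathcal N:(J'(z),E)\text{ is regular and }\tau\text{-steep}\}$$
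is not null. From now on, $\pi$, $\chi$, $\Phi$ and $\sigma$ refer to this $E$.

Put $\Xi:=\pi(I-J)$. Regularity implies that $\Xi'$ is surjective on $\mathcal Z$. By Proposition 2(i), there is $z_1\in\mathcal Z$ such that $\zeta_0:=\Xi(z_1)$ has the property in Proposition 2(ii). Let $P_1:=J'(z_1)$, let $S$ be given by steepness, and put
$$W:=S(E)\subset\mathcal T(P_1,E).$$
Since $\tau\le1/2$, we have $\|e\|\le2\|Se\|$ on $E$. In particular, $\dim W=d$.

*Step 3: the second point.* Fix $y\in O$. On the convex body $\{e\in E:\|Se\|\le\rho\}$, consider the vector field
$$e\mapsto\pi\nabla g(y+Se)-\zeta_0.$$
We have $\zeta_0=\pi\nabla g(Jz_1)$ and $Jz_1\in O$. By (4.2), the field has positive inner product with $e$ on the boundary, so it has a zero. Thus $J(\Xi^{-1}(\zeta_0))$ meets $y+W$ for every $y\in O$. Its image under $\pi_W^\perp$ therefore contains the open subset $\pi_W^\perp(O)$ of $W^\perp$.

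Proposition 2(ii) now gives $z_0\in\Xi^{-1}(\zeta_0)\setminus\mathcal N$ such that, with $P_0:=J'(z_0)$, the map $\pi(I-P_0)$ is onto $E$ and $\pi_W^\perp P_0$ is injective on its kernel. Counting dimensions, we get $\mathcal T(P_0,E)\oplus W=Y$. Consequently,

$$\mathcal T(P_0,E)+\mathcal T(P_1,E)=Y. \tag{4.3}$$

The pair $(P_0,E)$ is regular. Indeed, let $M(P_0,E)h=0$. Then $P_0h\in E$ and $(I-P_0)h\perp E$, so $P_0(I-P_0)h\cdot h=0$. As $P_0(I-P_0)\ge0$, it follows that $P_0h\in E\cap\ker(I-P_0)$. This intersection is trivial because $\pi(I-P_0)$ is onto $E$. Thus $P_0h=0$ and $h\in\ker\pi(I-P_0)$, which forces $h=0$.

*Step 4: the derivative of $\gamma$.* Put $v_i:=\pi^\perp Jz_i$, so that $\Phi(\zeta_0,v_i)=Jz_i\notin\Pi$. The homeomorphism $\Theta:=\chi\circ J$ has an invertible derivative at $z_i$. Hence $\Theta^{-1}$ is differentiable at $\zeta_0+v_i$. Since $\Phi=J\circ\Theta^{-1}$ and $\nabla g\circ\Phi=(I-J)\circ\Theta^{-1}$, this proves (i).

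Let $a\in E$ and $k_i:=M(P_i,E)^{-1}a$. Then $P_ik_i\in E$. Differentiating (2.2) gives
$$\omega_i:=(I-P_i)k_i=a+\partial_\zeta\sigma(\zeta_0,v_i)a.$$
If $h\perp(I-P_i)E$, then $\omega_i\cdot P_ih=(I-P_i)P_ik_i\cdot h=0$. So $\omega_i\perp\mathcal T(P_i,E)$. If $\gamma'(\zeta_0)a=0$, then $\omega_0=\omega_1$, and this vector vanishes by (4.3). Hence $a=\pi\omega_0=0$, which proves (ii). $\square$

## 5. Realizing Variational Inequalities by BISM Mappings

We can now prove the universality theorems. The first needs nothing beyond the admissibility of $f$. We write $\mathbb B$ for the closed Euclidean unit ball of $E\cong\mathbb R^d$.

THEOREM 2. *Let $X$ be a reflexive Banach space which is not isomorphic to a Hilbert space, let $f$ be admissible, and let $d\ge1$. There are a $d$-dimensional flat $L=\bar x+E$, an inner product on $E$, and a closed Euclidean ball $K\subset L$ centered at $\bar x$ with the following property.*

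*For every continuous $F:\mathbb B\to E$ and every $\eta>0$, there are $A\in\mathcal B_f$ and $r,\varepsilon>0$ such that the homeomorphism $\theta:=(m-m(\bar x))/r$ of $L$ onto $E$ satisfies $\theta(K)\supset\mathbb B$, and*

(i) *$|\varepsilon^{-1}A_Ex-F(\theta x)|\le\eta$ for all $x\in\theta^{-1}(\mathbb B)$;*

(ii) *$A_Ex=0$ whenever $x\in\theta^{-1}(\mathbb B)$ and $F(\theta x)=0$;*

(iii) *if $F(t)=t$ for $|t|=1$, then $VI(K,A)=\{x\in\theta^{-1}(\mathbb B):A_Ex=0\}$.*

PROOF. Apply Lemma 4 with $X_0=X$ and $\Pi=\emptyset$. Put $\bar x:=\Phi(\zeta_0,v_0)$, and let $\Lambda$ be a linear left inverse of $\gamma'(\zeta_0)$. Then
$$R(\zeta):=\Lambda(\gamma(\zeta)-\gamma(\zeta_0))-(\zeta-\zeta_0)=o(|\zeta-\zeta_0|).$$
Choose $K$ so small that $|R(\zeta)|\le|\zeta-\zeta_0|/8$ on $m(K)$.

We may assume that $\eta<1/2$. Extend $F$ to a uniformly continuous map on $E$ by setting $F(t):=F(t/|t|)$ for $|t|>1$. Mollify the map $\max\{0,1-\eta/(4|F|)\}F$, understood as zero where $F=0$. This gives a smooth map $F_1$ and $\kappa\in(0,1/4)$ such that, whenever $|s-t|\le\kappa$,

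$$|F_1(s)-F(t)|\le\eta,\qquad\text{and}\qquad F_1(s)=0\ \text{ if }F(t)=0. \tag{5.1}$$

Choose $r$ so small that $\theta(K)\supset2\mathbb B$ and $|R|\le\kappa r/2$ on $\zeta_0+2r\mathbb B$. Apply Lemma 1 to
$$G(w):=F_1\big(r^{-1}\Lambda(w-\gamma(\zeta_0))\big).$$
For small $\varepsilon$ we obtain $A\in\mathcal B_f$ with $A_Ex=\varepsilon F_1(\beta(x))$ on $K$, where
$$|\beta(x)-\theta x|\le r^{-1}|R(m(x))|+\kappa/2.$$
The right-hand side is at most $\kappa$ if $|\theta x|\le2$, and at most $|\theta x|/4$ if $|\theta x|\ge2$. The first bound and (5.1) give (i) and (ii).

Under the assumption of (iii), $F(t)=t/|t|$ for $|t|\ge1$. The two bounds then show that
$$\left|F_1(\beta(x))-\frac{\theta x}{|\theta x|}\right|\le\eta+\frac12<1\qquad\text{if }|\theta x|\ge1,$$
so $A_Ex\cdot\theta x>0$ at such points of $K$. On the other hand, any $x\in VI(K,A)$ satisfies $A_Ex=-\lambda(x-\bar x)$ for some $\lambda\ge0$, and $(x-\bar x)\cdot\theta x\ge0$ because $m$ is monotone. Hence every solution has $|\theta x|<1$. The set $\theta^{-1}(\mathbb B)$ lies in the relative interior of $K$, where the solutions are exactly the zeroes of $A_E$. This proves (iii). $\square$

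COROLLARY 1. *A reflexive Banach space fails to be isomorphic to a Hilbert space if and only if, for every admissible $f$, every nonempty compact polyhedron is homeomorphic to a retract of $VI(K,A)$ for some BISM mapping $A$ and some compact convex set $K$.*

PROOF. A space isomorphic to a Hilbert space carries a quadratic function. For this function all solution sets are convex, so none retracts onto two points.

Otherwise, place the polyhedron $Z$ in the interior of $\mathbb B$, for a suitable $d$, with $0\in Z$. It is a retract of an open neighborhood $N$. Apply Theorem 2 to
$$F(t):=\frac{\operatorname{dist}(t,Z)}{\operatorname{dist}(t,Z)+1-|t|}\,t,$$
with $\eta$ so small that $\{|F|\le\eta\}\subset N$. Then $Z\subset\theta(VI(K,A))\subset N$, and the retraction restricts to $\theta(VI(K,A))$. $\square$

To replace approximation by equality, and gradient coordinates by affine ones, we use the following condition.

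CONDITION 1. There is a dense linear subspace $X_0\subset X$ such that, for each finite-dimensional subspace $Y\subset X_0$, the function $f|_Y$ is of class $C^2$ outside finitely many hyperplanes of $Y$.

THEOREM 3. *Let $X$ be a reflexive Banach space which is not isomorphic to a Hilbert space, let the admissible function $f$ satisfy Condition 1, and let $d\ge1$. There are an injective affine map $\iota:\mathbb R^d\to X$ and $\varepsilon>0$ with the following property. For every nonempty, closed and convex $\Omega\subset\mathbb B$ and every $1$-Lipschitz $F:\Omega\to\mathbb B$, there is $A\in\mathcal B_f$ such that*

$$\langle A(\iota t),\iota s-\iota t\rangle=\varepsilon F(t)\cdot(s-t),\qquad t\in\Omega,\ s\in\mathbb R^d. \tag{5.2}$$

*In particular, $VI(\iota\Omega,A)=\iota\,VI(\Omega,F)$. Moreover, $A(\iota t)=\mathcal A(t,F(t))$ for a continuous map $\mathcal A:\mathbb B\times\mathbb B\to X^*$ which does not depend on $\Omega$ or $F$.*

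Every Lipschitz variational inequality on a compact convex subset of $\mathbb R^d$ takes this form after scaling.

PROOF. Apply Lemma 4, taking for $\Pi$ the union of the exceptional hyperplanes of $Y$. The map $\chi$ is of class $C^1$ near $\Phi(\zeta_0,v_i)$. Its derivative at this point is invertible, because $\chi^{-1}$ is differentiable at $\zeta_0+v_i$. Hence

$$\Phi\text{ and }\sigma\text{ are }C^1\text{ near }(\zeta_0,v_0)\text{ and }(\zeta_0,v_1),\quad\text{and }\ \Gamma:=\gamma'(\zeta_0)\text{ is injective.} \tag{5.3}$$

For $\delta>0$ and $\zeta,\phi\in E$, define
$$\begin{aligned}
v&:=v_1+\delta\Gamma(\zeta-\zeta_0), & y&:=\Phi(\zeta-\phi,v),\\
w&:=\sigma(\zeta,v_0)-\sigma(\zeta-\phi,v), & b&:=\phi+w.
\end{aligned}$$
By (2.2),

$$\nabla g(y)+b=\nabla g(\Phi(\zeta,v_0)). \tag{5.4}$$

These four maps are of class $C^1$ near $(\zeta,\phi)=(\zeta_0,0)$, and
$$\partial_\zeta w(\zeta_0,0)=\big(I-\delta\,\partial_v\sigma(\zeta_0,v_1)\big)\Gamma.$$
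Fix a small $\delta$, and then a product $U$ of small closed balls about $(\zeta_0,0)$, so that $(\partial_\zeta w)a\cdot\Gamma a\ge|\Gamma a|^2/2$ on $U$ for all $a\in E$. Since $\pi^\perp y=v$, the increments between any two points of $U$ satisfy
$$\begin{aligned}
\Delta b\cdot\Delta y&=\Delta\phi\cdot\Delta y+\delta\,\Delta w\cdot\Gamma\Delta\zeta\\
&\ge\frac\delta2|\Gamma\Delta\zeta|^2-c\,|\Delta\phi|\,(|\Delta\zeta|+|\Delta\phi|)
\end{aligned}$$
for some constant $c$. As $\Gamma$ is injective, there is $\kappa>0$ such that

$$|\Delta\phi|\le\kappa|\Delta\zeta|\ \Longrightarrow\ \Delta b\cdot\Delta y\ge0. \tag{5.5}$$

Identify $E$ with $\mathbb R^d$, and put $\bar x:=\Phi(\zeta_0,v_0)$ and $\iota t:=\bar x+rt$. For small $r>0$, the map $m\circ\iota$ is bi-Lipschitz on $\mathbb B$ and takes its values in the first factor of $U$. Choose $\lambda>0$ so that $\lambda\mathbb B$ lies in the second factor and $\lambda|t-s|\le\kappa|m(\iota t)-m(\iota s)|$ on $\mathbb B$.

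Given $F$, take $(\zeta,\phi)=(m(\iota t),\lambda F(t))$ for $t\in\Omega$. By (5.5), the resulting pairs $(y,b)$ form a bounded monotone set. Proposition 1 and (5.4) give $A\in\mathcal B_f$ with
$$A(\iota t)=\nabla f(\iota t)-\nabla f\big(y(m(\iota t),\lambda F(t))\big),\qquad A_E(\iota t)=\lambda F(t).$$
The first formula defines $\mathcal A$. The second is (5.2) with $\varepsilon=r\lambda$. $\square$

The next three corollaries concern solution sets, Algorithm (1.3) and complexity.

COROLLARY 2. *Under the hypotheses of Theorem 3, every nonempty compact set $Z\subset\mathbb R^d$ is affinely equivalent to $VI(K,A)$ for some $A\in\mathcal B_f$ and some ellipsoid $K$.*

PROOF. We use a device of Robbins [14]. Assume that $0\in Z\subset\mathbb B$, and let $F(t)$ be a small positive multiple of $\operatorname{dist}(t,Z)\,t$. Then $F$ vanishes on $Z$, while $F(t)\cdot(0-t)<0$ off $Z$. Hence $VI(\mathbb B,F)=Z$, and Theorem 3 applies. $\square$

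COROLLARY 3. *Under the hypotheses of Theorem 3, there are $A\in\mathcal B_f$ and a two-dimensional compact convex set $K$ such that $VI(K,A)$ is a single point $\bar x$, and Algorithm (1.3) reaches $C_n\cap Q_n=\emptyset$ for every $x_0\in K\setminus\{\bar x\}$ sufficiently close to $\bar x$.*

PROOF. We keep the notation of the proof of Theorem 3, with $d=2$ and $K:=\iota\mathbb B$. Let $F(t)$ be a small positive multiple of $m(\iota t)-\zeta_0$, rotated through an angle which is a Lipschitz function of $|t|$. Choose this angle to be a half-turn for $|t|\le1/2$ and zero for $|t|=1$. Then $F$ vanishes only at $0$, and $F(t)\cdot t>0$ for $|t|=1$. So Theorem 3 yields $A$ with $VI(K,A)=\{\bar x\}$.

The operator $T:=\operatorname{proj}^f_K\circ A^f$ is continuous, and $\bar x$ is its only fixed point. By (2.4), there are $\mu>0$ and a neighborhood $N$ of $\bar x$ in $K$ on which
$$m(Tx)-\zeta_0=(1+\mu)(m(x)-\zeta_0).$$
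Shrinking $N$, we may assume that the segment $[m(x),m(Tx)]$ lies in $m(K)$ for $x\in N$. Let $x_0\ne\bar x$ be so close to $\bar x$ that
$$\{x\in K:D_f(x,x_0)\le D_f(\bar x,x_0)\}\subset N.$$

Suppose that the algorithm never stops. Since $x_n=\operatorname{proj}^f_{Q_n}(x_0)$ and $x_{n+1}\in C_n\cap Q_n$, (2.1) gives
$$D_f(x_{n+1},y_n)\le D_f(x_{n+1},x_n)\le D_f(x_{n+1},x_0)-D_f(x_n,x_0).$$
Thus $D_f(x_n,x_0)$ is nondecreasing, and the compactness of $K$ yields $x_n-Tx_n\to0$. Hence $x_n\to\bar x$. It follows that $D_f(x_n,x_0)\le D_f(\bar x,x_0)$, so all $x_n$ lie in $N$.

Put $e:=m(x_0)-\zeta_0$ and $\xi(s):=m^{-1}(\zeta_0+se)$. We claim that $x_n=\xi(s_n)$ with $s_n\ge1$. This holds for $n=0$. If it holds for $n$, then $y_n=\xi((1+\mu)s_n)$. Therefore
$$C_n=\{z\in K:e\cdot z\ge\alpha_n\}\quad\text{with}\quad e\cdot x_n<\alpha_n<e\cdot y_n,$$
and $Q_n=\{z\in K:(s_n-1)\,e\cdot(z-x_n)\ge0\}$ contains $C_n$. Choose $s_{n+1}\in(s_n,(1+\mu)s_n)$ with $e\cdot\xi(s_{n+1})=\alpha_n$. The point $\xi(s_{n+1})$ lies in $C_n$, and for $z\in C_n$,
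$$\langle\nabla f(x_0)-\nabla f(\xi(s_{n+1})),z-\xi(s_{n+1})\rangle=(1-s_{n+1})(e\cdot z-\alpha_n)\le0.$$
So this point is $x_{n+1}$, and the claim follows. But then $|m(x_n)-\zeta_0|\ge|e|$ for all $n$, which contradicts $x_n\to\bar x$. $\square$

COROLLARY 4. *Let the hypotheses of Theorem 3 hold, and let $k\ge1$ be an integer. There are a compact convex set $K$, a family $\mathcal F\subset\mathcal B_f$ which is uniformly bounded on $K$, and $c>0$ with the following property for all small $\delta>0$. Consider a deterministic algorithm which accesses $A\in\mathcal F$ only through evaluations at points of $K$ and always returns $x\in K$ with*
$$\max_{z\in K}\langle Ax,x-z\rangle\le\delta.$$
*Then it needs at least $c\,\delta^{-k}$ evaluations in the worst case.*

PROOF. Let $d:=2k+2$ and let $\Omega\subset\mathbb B$ be a cube. By the theorem of Hirsch, Papadimitriou and Vavasis [9], there are $M,c_0>0$, depending on $d$, such that the following holds for small $\alpha$. Any deterministic evaluation algorithm which finds $t$ with $|t-\varphi(t)|\le\alpha$ for every $M$-Lipschitz map $\varphi:\Omega\to\Omega$ needs at least $c_0\alpha^{-(d-2)}$ evaluations in the worst case.

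Apply Theorem 3 to $F=c_1(I-\varphi)$, with $c_1>0$ small and independent of $\varphi$. Let $\mathcal F$ be the resulting family, and put $K:=\iota\Omega$. Since $A(\iota t)=\mathcal A(t,F(t))$, the family is uniformly bounded on $K$, and each evaluation of $A$ on $K$ can be simulated by one evaluation of $\varphi$. Taking $s=\varphi(t)$ in (5.2), we get
$$\max_{z\in K}\langle A(\iota t),\iota t-z\rangle\ge\varepsilon c_1|t-\varphi(t)|^2.$$
The assertion follows with $\alpha=(\delta/(\varepsilon c_1))^{1/2}$. $\square$

We do not know whether exact realization requires any second order smoothness.

PROBLEM 1. *Does Theorem 3 remain true without Condition 1?*

## 6. Particular Cases

**6.1. The spaces $\ell^p$ and $L^p$.** Let $X$ be $\ell^p$ or an infinite-dimensional $L^p$ space, where $1<p<\infty$ and $p\neq2$. Let $f=(1/q)\|\cdot\|^q$ with $q>1$. This function is admissible (see [5] for its total convexity). On a finite-dimensional space of simple functions, $\|x\|^p$ is a finite sum $\sum\mu_i|\ell_i(x)|^p$ with nonzero linear functionals $\ell_i$. Hence Condition 1 holds, and all the results of Section 5 apply. This covers the choices $q=2$ and $q=p$ proposed in [11, Section 6].

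For $q=p$, the flats can be written down in dimension $2d$. In $(\mathbb R^d\times\mathbb R^d,\|\cdot\|_p)$, let $E:=\{(t,t):t\in\mathbb R^d\}$ and $\mathbf 1:=(1,\dots,1)$. Choose distinct $a,b>0$ with $a^{p-1}+b^{p-1}=2$. The points $(\mathbf 1,\mathbf 1)$ and $(a\mathbf 1,b\mathbf 1)$ have the same value $\zeta_0$ of $\pi\nabla f$. The Hessians $H_0$ and $H_1$ at these points are positive definite, and
$$H_0E=E,\qquad H_1E=\{(a^{p-2}t,b^{p-2}t):t\in\mathbb R^d\}.$$
These subspaces meet only at zero. Since $u+\partial_\zeta\sigma(\zeta_0,v_i)u\in H_iE$ for $u\in E$, the map $\gamma'(\zeta_0)$ is injective. Thus (5.3) holds, and the rest of the proof of Theorem 3 applies in $(\mathbb R^{2d},\|\cdot\|_p)$. In particular, the breakdown in Corollary 3 already occurs in dimension four.

**6.2. Hilbert spaces.** In Theorems 2 and 3, the assumption on $X$ cannot be replaced by the assumption that $X$ is infinite-dimensional and $f$ is not quadratic. Let $X$ be a Hilbert space, let $e\ne0$, and put
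$$f(x):=\tfrac12\|x\|^2+\langle x,e\rangle^4.$$
For $u\perp e$, both $\nabla f$ and $\nabla f^*$ commute with translation by $u$. Let $A$ be BISM, and write $a:=Ax$ and $a':=A(x+u)$. By (1.2) and the monotonicity of $\nabla f^*$,
$$0\le\big\langle a'-a,\ \nabla f^*(\nabla f(x)-a')-\nabla f^*(\nabla f(x)-a)+u\big\rangle\le\langle a'-a,u\rangle.$$
So $A$ is monotone along every direction orthogonal to $e$. Each flat of dimension at least two contains such a direction, and on it the field $F(t)=-t$ can be neither reproduced nor approximated. Nevertheless, Theorem 1 shows that nonmonotone BISM mappings exist for this function.
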